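\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pb}{\bar{\pi}}

\begin{document}

\title{Validity of reported false discovery rates in two-component mixture models with a misspecified alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fitted two-component mixture is used both to select genes and to report the false discovery rate (FDR) of the selected list. We determine exactly when this report survives misspecification of the alternative, for a known null and in the large-sample limit of maximum likelihood. Consider any closed model in which the limiting fit exists, convex or not. Its reported FDR is conservative at all thresholds and under all alternatives if and only if the model is closed under an explicit operation, which lowers the likelihood ratio and moves the freed mass to its minimum. If such a model contains one smooth non-null density, then it cannot consist of analytic densities, and its minimax rate is no faster than $N^{-1/3}$. When the data come from $z$-tests with arbitrary effect magnitudes, the only valid closed convex class of magnitude distributions is the class of all distributions. The skew-normal scale mixture model of Oh and McLachlan, with location and scales bounded away from zero, fails in every experiment with independent $t$-tests, at least three degrees of freedom and bounded effects. Its reported FDR can be made arbitrarily small while the actual FDR stays above an explicit constant. When the null scores are independent, a post-processing step restores validity up to an explicit finite-sample error.
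\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Differential gene expression, False discovery rate, Model misspecification, Nonparametric maximum likelihood estimation, Semiparametric mixture models}

\section{Introduction}

A gene expression study ends with a list of genes and a statement of how many of them are likely to be false. In the mixture approach of \citet{efron2001}, one fitted model supplies both. The $z$-scores of $N$ genes are treated as a sample from a mixture of a null and an alternative distribution. Genes with a small fitted posterior null probability are selected, and the average of these probabilities over the list is reported as its false discovery rate (FDR; \citealp{bh1995}).

The alternative is never known, and much effort has gone into enlarging the class from which it is drawn. \citet{mclachlan2006} took it to be normal, and \citet{bordes2006} required only symmetry. Recently, \citet{oh2026} proposed a skew-normal scale mixture (SNSM) with an unspecified scale distribution. They acknowledge that the truth may lie outside this class and expect its flexibility to limit the damage. On real data, they compare methods by the error rates that each fitted model reports for itself. Both steps depend on the same question: which classes of alternatives give a reported FDR that can be believed when the class is wrong?

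We answer this question for maximum likelihood with a known null. Call a model \emph{valid} if, in the large-sample limit, its reported FDR is never below the actual FDR. Theorem~\ref{thm:char} shows that a closed model in which the limiting fit exists is valid if and only if it is closed under an operation that we call \emph{levelling}. No convexity, smoothness or identifiability is assumed. Theorem~\ref{thm:rate} gives the cost. If such a model is valid merely near one smooth density, on an interval of thresholds that this density attains, then it contains non-analytic densities and its minimax rate is no faster than $N^{-1/3}$.

We then restrict the truth to distributions produced by standard tests. For $z$-tests, no proper closed convex class of distributions of the effect magnitude is valid (Theorem~\ref{thm:z}). For independent $t$-tests with bounded effects and at least three degrees of freedom, the SNSM estimator, with location and scales bounded away from zero, asymptotically understates the FDR at every sufficiently small threshold (Theorem~\ref{thm:t}).

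Section~2 reviews model-based FDR estimates and earlier work on their validity. Section~3 gives the characterization and its consequences, and Section~4 treats $z$-tests and $t$-tests. Section~5 turns levelling into a correction for any fitted model. Section~6 discusses what remains open. The proofs are in the appendices.

\section{Literature Review}

\subsection{Model-Based Estimates of the False Discovery Rate}

Let $P_0=\mathcal N(0,1)$, with density $\phi$ and distribution function $\Phi$. Unless stated otherwise, \emph{densities are taken with respect to $P_0$}, and $\int h$ means $\int h\,dP_0$. A density is thus a likelihood ratio, and the null density is the constant $1$. A nonempty class $\mathcal A$ of alternative densities defines the two-component model
\begin{equation}\label{eq:model}
\M=\{\pi+(1-\pi)a:\ 0\le\pi\le1,\ a\in\mathcal A\}.
\end{equation}
Given a fitted density $\hat g$ with null proportion $\hat\pi$, the local FDR of gene $i$ is estimated by $\hat\gamma_i=\hat\pi/\hat g(z_i)$. The genes with $\hat\gamma_i\le c$ are selected, and the FDR of the list is reported as
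\begin{equation}\label{eq:fdrhat}
\widehat{\mathrm{FDR}}(c)=\frac{\sum_i\hat\gamma_i\,1\{\hat\gamma_i\le c\}}{\sum_i1\{\hat\gamma_i\le c\}}
\end{equation}
\citep{newton2004,mclachlan2006,sun2007}. A variant is the tail-area estimate $\hat\pi P_0(R)/\int_R\hat g$ for a rejection region $R$ \citep{efron2002}.

\subsection{Models for the Alternative}

Common choices of $\mathcal A$ include normal means with a heavy-tailed or unimodal prior \citep{johnstone2004,stephens2017} or an arbitrary prior \citep{kiefer1956}, and decreasing or convex decreasing $p$-value densities \citep{langaas2005,strimmer2008}. The SNSM alternative of \citet{oh2026} is
\begin{equation}\label{eq:snsm}
a(z)=\frac1{\phi(z)}\int\frac2\sigma\,\phi\Big(\frac{z-\mu}\sigma\Big)\Phi\Big(\lambda\frac{z-\mu}\sigma\Big)\,dG(\sigma),
\end{equation}
where $\mu>0$, $\lambda\ge0$, and $G$ is a distribution on $[\ell,\infty)$ for some $\ell>0$. To make this class closed, we require $\mu\ge\mu_0$ for an arbitrarily small $\mu_0>0$ and admit the half-normal limit $\lambda=\infty$.

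\subsection{Validity under Misspecification}

The asymptotic justification of \eqref{eq:fdrhat} in \citet{sun2007} assumes that the mixture is estimated consistently. \citet{castillo2020} bound the FDR for particular heavy-tailed working priors when the signals are sparse. Guarantees under general alternatives usually rest on counting $p$-values in place of \eqref{eq:fdrhat} \citep{storey2002,gao2026,ignatiadis2026}, or on the Grenander estimator \citep{soloff2024}. We know of no earlier characterization of the working models for which \eqref{eq:fdrhat} is valid.

Several ideas from other areas enter our proofs. Isotonic fits are calibrated on their own level sets \citep{robertson1988}. \citet{blasiok2023} relate the calibration of a binary predictor to its optimality under Lipschitz post-processing, and the sufficiency half of Theorem~\ref{thm:char} is a variational argument of that kind. The necessity half follows the distance to the model along a path, as in invariance theorems for flows \citep{nagumo1942,brezis1973}. Its conclusion resembles the contraction criterion of \citet{beurling1958}. Section~4 uses the gradient conditions of \citet{lindsay1995}, and the observation of \citet{chi2007} that a bounded likelihood ratio puts a lower bound on the FDR of nonempty lists.

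\section{Characterization of Valid Models}

\subsection{Model Setup}

For a density $f$, write $\pb(f)=\operatorname{ess\,inf}f$. This is the largest null proportion compatible with $f$ \citep{genovese2004,patra2016}. A \emph{truth} is a density $p$ with $\pb(p)>0$. It need not belong to $\M$, and its null proportion $\pi_0$ can be any number in $(0,\pb(p)]$. A \emph{fit} of $p$ is a member $g\in\M$ at which
\[
\KL(p,g)=\int p\log(p/g)
\]
is finite and minimal. Fits are the large-sample targets of maximum likelihood \citep{white1982}.

For a fit $g$, put $\gamma_g=\pb(g)/g$ and $R_c=\{\gamma_g\le c\}$, where $0<c\le1$. The use of $\pb(g)$ favors the model. The parameter $\pi$ in \eqref{eq:model} is at most $\pb(g)$, so using it can only lower the FDR reported for a given list. As $N\to\infty$, the reported FDR and the false discovery proportion of $R_c$ tend to
\[
\frac{\int_{R_c}\gamma_g\,p}{\int_{R_c}p}
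\qquad\text{and}\qquad
\frac{\pi_0P_0(R_c)}{\int_{R_c}p},
\]
respectively. We therefore say that the fit is \emph{valid at $c$} if
\begin{equation}\label{eq:valid}
\pb(p)\,P_0(R_c)\le\int_{R_c}\gamma_g\,p .
\end{equation}
The model is \emph{valid} if every fit of every truth is valid at every $c\in(0,1]$.

\medskip
\noindent\textbf{Assumptions.}
\begin{enumerate}
\item[(A1)] $\M$ is closed in $L^1(P_0)$.
\item[(A2)] Every truth $p$ with $\inf_{g\in\M}\KL(p,g)<\infty$ has a fit.
\end{enumerate}

Both follow from the usual compactness condition for mixtures: every sequence in $\M$ has a subsequence converging almost everywhere to $mg$, for some $m\in[0,1]$ and $g\in\M$. Then (A1) is immediate. For (A2), apply Fatou's lemma to $p\log(p/f)-p+f\ge0$ along a minimizing sequence. It shows that $\KL(p,g)+m-1-\log m$ is at most the infimum, and $m-1-\log m\ge0$. By Helly's theorem, the condition holds for normal alternatives with variance bounded below, for the class of all normal location mixtures, for the SNSM class, and for decreasing or convex decreasing $p$-value densities.

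\subsection{Levelling}

Let $\C$ be the set of nondecreasing, $1$-Lipschitz functions $\psi$ on $[0,\infty)$ with $\psi(0)=0$. The \emph{levelling} of a density $f$ by $\psi\in\C$ is
\begin{equation}\label{eq:level}
L_\psi f=\max\{b,\ f-\psi(f)\},
\end{equation}
where the \emph{floor} $b$ is the largest number for which the right side integrates to one. Levelling removes mass without reversing the order of the values of $f$, and pours that mass into the lowest part of the graph. For example, $\psi(x)=(x-t)_+$ with $t\ge1$ caps $f$ at $t$ and raises its smallest values to a common level.

\begin{theorem}\label{thm:char}
Under \textup{(A1)} and \textup{(A2)}, the following are equivalent for the model \eqref{eq:model}.
\begin{enumerate}
\item[(i)] $\M$ is valid.
\item[(ii)] For every $f\in\M$ with $\pb(f)>0$, every levelling of $f$ has at least one fit that is valid at all $c\in(0,1]$.
\item[(iii)] $L_\psi f\in\M$ for all $f\in\M$ and $\psi\in\C$.
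\end{enumerate}
Moreover, suppose that \textup{(ii)} holds with the right side of \eqref{eq:valid} multiplied by $e^\delta$, where $\delta\ge0$. Then, for bounded $\psi\in\C$ and $f\in\M$ with $q=e^{-\delta}\pb(f)>0$,
\begin{equation}\label{eq:stable}
\min_{g\in\M}\KL(L_\psi f,g)\le\delta q\,\big\{\exp(\|\psi\|_\infty/q)-1\big\}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~A. The argument applies to any null distribution on any sample space.
\end{proof}

\begin{remark}
The nondecreasing likelihood ratios form a valid model, which is the Grenander model. So do the histograms on a fixed finite partition, and the nonconvex class of likelihood ratios that are first nonincreasing and then nondecreasing. Each remains valid under the further constraint $f\le u$, where $u\ge1$ is a bounded function. The convex decreasing $p$-value densities do not form a valid model, because capping creates a concave kink. By \eqref{eq:stable}, a model can be nearly valid only if it nearly contains the levellings of its members by bounded $\psi$.
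\end{remark}

\begin{remark}\label{rem:tail}
For the tail-area estimate, \eqref{eq:valid} is replaced by $\pb(p)\int_{R_c}g\le\pb(g)\int_{R_c}p$. The equivalence of (i) and (iii) then holds with $\C$ replaced by the set of $\psi\in\C$ for which $\psi(x)/x$ is nondecreasing. This is also proved in Appendix~A.
\end{remark}

\begin{remark}
Invalidity carries over to samples. If a fit $g$ is invalid at some threshold, then by left-continuity in $t$ the inequality \eqref{eq:valid} fails on a set $\{g\ge t\}$ with $t>0$ and $P_0(g=t)=0$. Let $\pi_0=\pb(p)$, and suppose that $\hat g_N\to g$ locally uniformly outside a finite set. Then $\limsup\pb(\hat g_N)\le\pb(g)$. By the law of large numbers, the false discovery proportion of the list $\{\hat g_N\ge t\}$ eventually exceeds its reported FDR by a fixed amount.
\end{remark}

For convex models, validity forces a Grenander structure on the region where a density exceeds the null.

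\begin{corollary}\label{cor:gren}
Let $\M$ be valid and convex and satisfy \textup{(A1)} and \textup{(A2)}. Suppose that it contains $\{f-\pb(f)\}/\{1-\pb(f)\}$ for every member $f\ne1$. Then, for every $f\in\M$, it contains all densities $\chi(f)$ with $\chi$ nondecreasing and constant on $[0,1]$.
\end{corollary}

\begin{proof}
See Appendix~A.
\end{proof}

\subsection{The Cost of Validity}

In practice only a few thresholds matter, and one hopes that the model is nearly right. The next theorem shows that validity is costly even then.

\begin{theorem}\label{thm:rate}
Assume \textup{(A2)}, and let $J\subset(0,1)$ be an open interval. Let $f\in\M$ be continuously differentiable, with $\pb(f)>0$ and $\gamma_f(z)\in J$ for some $z$. Suppose that, for some $\eta>0$, every levelling $p$ of $f$ with $\|p-f\|_\infty\le\eta$ has a fit that is valid at all $c\in J$. Then:
\begin{enumerate}
\item[(a)] $\M$ contains a continuous nonconstant density that is constant on an interval.
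\item[(b)] There is $C>0$ such that, for all $N$,
\[
\inf_{\hat g}\sup_{g\in\M}\mathbb E_g\int\big(\sqrt{\hat g}-\sqrt g\big)^2\ge CN^{-2/3},
\qquad
\inf_{\hat\gamma}\sup_{g\in\M,\ \pb(g)>0}\mathbb E_g\int(\hat\gamma-\gamma_g)^2\ge CN^{-2/3},
\]
where the infima are over all estimators based on $N$ independent observations.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~B.
\end{proof}

\begin{remark}
Conclusion (a) is false for the normal, normal location mixture and SNSM models, since their continuous members are real-analytic. For these models, and for any $J$ and $f$ as above, there are therefore truths arbitrarily close to $f$ all of whose fits understate the FDR at a threshold in $J$. These truths are nondecreasing functions of $f$. Their alternatives vanish on a set of positive null probability, so the failure does not come from an unidentified null proportion.
\end{remark}

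\begin{remark}
The Hellinger rate in (b) is sharp. The nondecreasing likelihood ratios bounded by a given constant form a valid model, in which maximum likelihood has squared Hellinger risk $O(N^{-2/3})$ \citep[Chapter~7]{vandegeer2000}.
\end{remark}

\section{Alternatives Generated by Standard Tests}

We now consider only truths that arise from a test statistic and a distribution of effect sizes. In this section the reported FDR uses the fitted parameter $\pi$, as in \eqref{eq:fdrhat}, and the actual FDR uses the proportion $\pi_0$ of zero effects.

\subsection{$z$-Tests}

Let the statistic of a non-null gene be $T\sim\mathcal N(\theta,1)$ with $\theta>0$. Its likelihood ratio is $a_\theta(t)=e^{\theta t-\theta^2/2}$ at $t=T$ for a one-sided test, and $a_\theta(t)=e^{-\theta^2/2}\cosh(\theta t)$ at $t=|T|$ for a two-sided test. In the second case the sign of the effect is immaterial. In both cases the $z$-score is an increasing function of $t$.

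A nonempty class $\mathcal H$ of distributions on $(0,\infty)$ defines the model \eqref{eq:model} with alternatives $a_H=\int a_\theta\,dH(\theta)$, $H\in\mathcal H$. Call $\mathcal H$ \emph{valid for $z$-tests} if the following holds for every $\pi_0\in(0,1)$ and every distribution $H_0$ on $(0,\infty)$: the truth $\pi_0+(1-\pi_0)a_{H_0}$ has a fit, and no fit reports less than the actual FDR at any threshold.

\begin{theorem}\label{thm:z}
Suppose that $\mathcal H$ does not contain the point mass at $\theta>0$, and let $\pi_0\in(0,1)$. For every fit of $\pi_0+(1-\pi_0)a_\theta$, at least one of the following holds:
\begin{enumerate}
\item[(a)] $\pi<\pi_0$, and the FDR of the list of all genes is understated;
\item[(b)] the ratio of the reported to the actual FDR tends to zero as $c\to0$.
\end{enumerate}
Consequently, a convex class that is weakly closed among the distributions on $(0,\infty)$ is valid for $z$-tests if and only if it contains all of them.
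\end{theorem}

\begin{proof}
See Appendix~C.
\end{proof}

Among closed convex classes, the unrestricted model of \citet{kiefer1956} is thus the only valid one. In particular, symmetric unimodal priors and normal scale mixture priors are not valid for two-sided tests.

\subsection{$t$-Tests and the Skew-Normal Scale Mixture Model}

Consider the sampling scheme that motivates \citet{oh2026}. The genes are independent, and each is null with probability $\pi_0\in(0,1)$. A null gene has a central $t$-statistic on $\nu$ degrees of freedom. A non-null gene has a noncentral $t$-statistic, whose noncentrality is drawn from a distribution $H$ with $H(\{0\})=0$. The score is $z_i=\Phi^{-1}(1-P_i)$, where $P_i$ is the two-sided $p$-value. Put
\[
\kappa=\frac{\int\mathbb E|U+\theta|^\nu\,dH(\theta)}{\mathbb E|U|^\nu},\qquad U\sim\mathcal N(0,1).
\]

\begin{theorem}\label{thm:t}
Let $\nu\ge3$, and let $H$ have bounded support. Fit the SNSM model \eqref{eq:snsm}, with any fixed $\mu_0,\ell>0$, by an estimator whose log-likelihood is within $o_P(N)$ of the supremum. For every $c\in(0,1)$ there is $\epsilon>0$ such that the list $\{i:\hat\gamma_i\le c\}$ contains at least $\epsilon N$ genes with probability tending to one. Its reported FDR is at most $c$, whereas its actual FDR satisfies
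\[
\liminf_{N\to\infty}\mathrm{FDR}\ \ge\ \frac{\pi_0}{\pi_0+(1-\pi_0)\kappa}.
\]
\end{theorem}

\begin{proof}
See Appendix~D.
\end{proof}

\begin{remark}
The lower bound does not depend on $c$, and it tends to one as $\pi_0\to1$. With three arrays per group, noncentrality $2$ and $\pi_0=0.9$, we have $\nu=4$ and $\kappa=43/3$. The actual FDR is then asymptotically at least $27/70$, even when the reported value is below $0.01$. That the bound holds for any nonempty list is known \citep{chi2007}. What has to be proved is that the fit always produces such a list, although the SNSM class contains many bounded likelihood ratios. The theorem gives no numerical value for $\epsilon$, which may be small, and the bound is weak when $\nu$ is large.
\end{remark}

\section{A Levelling Step for Fitted Models}

Theorem~\ref{thm:char} suggests a correction. Let $\hat f$ be any fitted density, such as the SNSM estimate, and fix $\beta\in(0,1)$. Consider the levellings $g=\max\{b,\hat f-\psi(\hat f)\}$ with $P_0(g=b)\ge\beta$, and let $\hat g$ maximize $\sum_i\log g(z_i)$ among them. Let $\hat b$ be its floor, and put $\hat\gamma_i=\hat b/\hat g(z_i)$ and $B=\{\hat g=\hat b\}$. The step keeps the ranking of the genes, apart from creating ties. Write $N(A)$ for the number of scores in a set $A$, and $V(A)$ for the number of null scores in it.

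\begin{theorem}\label{thm:repair}
A maximizer $\hat g$ exists. For every data set and every region $R=\{\hat g\ge t\}$ with $t>\hat b$,
\begin{equation}\label{eq:storey}
\sum_{i:\,z_i\in R}\hat\gamma_i\ \ge\ \frac{N(B)}{P_0(B)}\,P_0(R).
\end{equation}
Suppose that the null scores are independent $\mathcal N(0,1)$ variables, the other scores being arbitrary, and let $\eta\in(0,1)$. With probability at least $1-\eta$,
\[
\frac{V(R)}{N(R)}\le\frac1{N(R)}\sum_{i:\,z_i\in R}\hat\gamma_i+\frac{k\sqrt{2N\log(2/\eta)}}{\beta\,N(R)}
\]
simultaneously for all such $R$ with $N(R)\ge1$ and all $k$ for which $B$ and $R$ are unions of at most $k$ intervals.
\end{theorem}

\begin{proof}
See Appendix~E.
\end{proof}

The right side of \eqref{eq:storey} is the estimate of \citet{storey2002}, with $B$ as the region used to count nulls. When $\hat f$ is monotone we can take $k=1$. The error is then of order $N^{-1/2}$ for lists that contain a fixed fraction of the genes.

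\section{Discussion}

Allowing skewness and heavy tails may improve the ranking of genes, but it does not make the reported FDR valid. Under (A1) and (A2), the flexibility that is needed is exactly closure under levelling. A model with a smooth non-null member must therefore give up either validity or minimax rates faster than $N^{-1/3}$. It follows that a lower self-reported FDR is not, by itself, evidence that one mixture method is better than another.

Theorems~\ref{thm:char}--\ref{thm:z} concern the large-sample target of maximum likelihood, and all our results assume that the null is known. We have not measured the size of the understatement in real data. Two theoretical questions remain. One is whether a proper nonconvex class can be valid for $z$-tests; by Theorem~\ref{thm:z}, it would have to contain all point masses. The other is what replaces levelling when the null is estimated or the null proportion depends on covariates.

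\section*{Appendix A: Proof of Theorem \ref{thm:char}}

\paragraph{Preliminaries.}
Write $x\vee y=\max(x,y)$. If $g$ is a fit of $p$ and the segment from $g$ to $f$ lies in $\M$, then
\begin{equation}\label{eq:foc}
\int pf/g\le1 .
\end{equation}
Indeed, $\epsilon^{-1}\int p\log(1-\epsilon+\epsilon f/g)\le0$, and Fatou's lemma applies as $\epsilon\downarrow0$. By \eqref{eq:model}, we may always take $f=1$.

\begin{lemma}\label{lem:floor}
Let $f$ be a density, let $\psi\in\C$, and let $b$ be the floor of $L_\psi f$.
\begin{enumerate}
\item[(a)] $\pb(f)\le b=\pb(L_\psi f)\le1$, and $b$ is nondecreasing in $\psi$.
\item[(b)] If $\psi_n\in\C$ and $\psi_n\to\psi$ pointwise, then the floors $b_n$ of $L_{\psi_n}f$ tend to $b$.
\item[(c)] Let $f_1$ be a density and $\psi_1\in\C$. With $u=f-\psi(f)$ and $u_1=f_1-\psi_1(f_1)$, we have $\|L_\psi f-L_{\psi_1}f_1\|_1\le2\|u-u_1\|_1$.
\end{enumerate}
\end{lemma}

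\begin{proof}
The function $F(x)=\int x\vee u$ is continuous, convex and nondecreasing, with $F(\pb(f))\le1$ and $F(x)\ge x$. Thus $b=\max\{x:F(x)\le1\}$, and (a) follows.

For (b), the corresponding functions $F_n$ tend to $F$ by dominated convergence. Since $F>1$ on $(b,\infty)$, we have $\limsup b_n\le b$. If $F(0)<1$, then $F<1$ on $[0,b)$ by convexity, and so $\liminf b_n\ge b$. If $F(0)=1$, then $u=f$ almost everywhere and $b=\pb(f)\le b_n$.

For (c), let $b_1$ be the floor of $L_{\psi_1}f_1$. We have $\|b\vee u-b\vee u_1\|_1\le\|u-u_1\|_1$. The difference $b\vee u_1-b_1\vee u_1$ has constant sign, so its norm is $|\int b\vee u_1-1|$. This equals $|\int(b\vee u_1-b\vee u)|\le\|u-u_1\|_1$.
\end{proof}

\paragraph{(iii) implies (i).}
Let $g$ be a fit of a truth $p$. Then $g>0$ almost everywhere. Let $\psi$ be nondecreasing and $K$-Lipschitz, with $\psi(0)=0$ and $\int\psi(g)>0$. For $0<h<1/K$, the density $g_h=L_{h\psi}g$ belongs to $\M$. Write
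\[
g_h=g-h\psi(g)+w .
\]
Here $w\ge0$ and $\int w=h\int\psi(g)$, and $w$ vanishes unless $g_h$ equals its floor $b_h>0$. Also $g_h\ge(1-Kh)g$. The optimality of $g$ and the inequality $\log x\ge1-1/x$ give
\[
0\ge\int p\log\frac{g_h}g\ge\int p\,\frac{w-h\psi(g)}{g_h}
\ge h\left\{\frac{\pb(p)}{b_h}\int\psi(g)-\frac1{1-Kh}\int\psi(g)\frac pg\right\}.
\]
The last integral is at most $K$, and $b_h\to\pb(g)$ as $h\to0$ by Lemma~\ref{lem:floor}. Hence
\begin{equation}\label{eq:suff}
\pb(p)\int\psi(g)\le\pb(g)\int\psi(g)\frac pg .
\end{equation}
In particular $\pb(g)>0$. Let $t=\pb(g)/c$, and take $\psi$ to be the ramp that is $0$ on $[0,t']$, linear on $[t',t]$ and $1$ on $[t,\infty)$. Letting $t'\uparrow t$ in \eqref{eq:suff} gives \eqref{eq:valid}.

\paragraph{(i) implies (ii).}
A levelling $p$ of $f$ satisfies $\pb(f)\le p\le1\vee f\le f/\pb(f)$. It is therefore a truth with $\KL(p,f)\le-\log\pb(f)$. By (A2) it has a fit, and by (i) this fit is valid.

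\paragraph{The distance to the model along a path.}
Fix $f\in\M$ with $\pb(f)>0$, and fix $\psi\in\C$. For $0\le s\le1$, put
\[
u_s(x)=x-s\psi(x),\qquad p_s=L_{s\psi}f=b_s\vee u_s(f),\qquad D(s)=\min_{g\in\M}\KL(p_s,g).
\]
Then $D(0)=0$ and $D\le-\log\pb(f)$. For $s<1$, the map $u_s$ is an increasing bijection of $[0,\infty)$. The function $v_s=\psi\circ u_s^{-1}$ is continuous and nondecreasing, with $0\le v_s(y)\le y/(1-s)$. Let $D^+$ denote the upper right Dini derivative of $D$.

\begin{lemma}\label{lem:path}
The function $D$ is continuous on $[0,1)$, and on $[0,1]$ if $\psi$ is bounded. Let $s<1$, let $g$ be a fit of $p_s$ with $\pb(g)>0$, and put $\tilde g=b_sg/\pb(g)=b_s/\gamma_g$. Then
\[
D^+(s)\le-\int v_s(p_s)\log(p_s/\tilde g).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:floor}, $b_s$ is continuous and at least $\pb(f)$. Hence $s\mapsto\log(p_s/f)$ is continuous in the supremum norm on the stated intervals. For any $s,s'$ and any fit $g$ of $p_s$,
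\begin{equation}\label{eq:step}
D(s')-D(s)\le\KL(p_{s'},g)-\KL(p_s,g)\le\int(p_{s'}-p_s)\log(p_{s'}/g),
\end{equation}
because the last two expressions differ by $\KL(p_s,p_{s'})$. Since $\int p_s|\log(p_s/g)|\le D(s)+2$, the right side tends to zero with $\|\log(p_{s'}/p_s)\|_\infty$. Exchanging $s$ and $s'$ proves continuity.

Now take $s'=s+h<1$ with $h>0$. The map $\chi(y)=y-hv_s(y)$ equals $u_{s'}\circ u_s^{-1}$, so it is nondecreasing. Also $\chi(b_s)\le b_s\le b_{s'}$. It follows that $p_{s'}=b_{s'}\vee\chi(p_s)$. Therefore
\[
p_{s'}-p_s=w-hv_s(p_s),
\]
where $w\ge0$ and $\int w=h\int v_s(p_s)$, and $w$ vanishes unless $p_{s'}=b_{s'}$. Where $w>0$, we have $p_{s'}/g\le b_{s'}/\pb(g)$. Thus \eqref{eq:step} gives
\[
\frac{D(s+h)-D(s)}h\le\int v_s(p_s)\left\{\log\frac{b_{s'}}{\pb(g)}-\log\frac{p_{s'}}g\right\}.
\]
The integral is finite because $v_s(p_s)\le p_s/(1-s)$. As $h\to0$, the expression in braces tends uniformly to $-\log(p_s/\tilde g)$.
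\end{proof}

\paragraph{(ii) implies (iii), and the bound \eqref{eq:stable}.}
Let $\psi$ be bounded and $s<1$, and write $p=p_s$ and $v=v_s$. Let $g$ be a fit of $p$ that satisfies \eqref{eq:valid} up to the factor $e^\delta$. Taking $c=1$ and using \eqref{eq:foc}, we get $b_s\le e^\delta\pb(g)\int p/g\le e^\delta\pb(g)$. So $p$ and $g$ are both at least $q=e^{-\delta}\pb(f)$.

Lemma~\ref{lem:path} involves the level sets of $p$, whereas validity concerns those of $g$. Monotonicity of $v$ connects them: $\{v(p)-v(\tilde g)\}\log(p/\tilde g)\ge0$ pointwise. With $\rho=\pb(g)/b_s$, it follows that
\begin{equation}\label{eq:swap}
D^+(s)\le-\int v(\tilde g)\{\log\rho+\log(p/g)\}.
\end{equation}
For $y>0$, the set $\{\tilde g\ge y\}$ is $R_c$ with $c=\min(1,b_s/y)$. On this set, the assumed inequality reads $P_0(R_c)\le e^\delta\rho\int_{R_c}p/g$. Integrating with respect to $dv(y)$ gives
\begin{equation}\label{eq:layer}
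\int v(\tilde g)\le e^\delta\rho\int v(\tilde g)\,p/g .
\end{equation}
If $\int v(\tilde g)>0$, let $m=\int v(\tilde g)(p/g)\big/\int v(\tilde g)$. Then \eqref{eq:layer} gives $-\log\rho\le\delta+\log m\le\delta+m-1$. Substituting in \eqref{eq:swap},
\[
D^+(s)\le\int v(\tilde g)\left\{\delta+\frac pg-1-\log\frac pg\right\}.
\]
This also holds if $\int v(\tilde g)=0$. For $x,y\ge q$,
\[
0\le\frac xy-1-\log\frac xy=\int_y^x\frac{x-r}{r^2}\,dr
\le\frac1q\int_y^x\frac{x-r}r\,dr=\frac1q\Big(x\log\frac xy-x+y\Big).
\]
Since $0\le v\le\|\psi\|_\infty$, we conclude that
\begin{equation}\label{eq:gronwall}
D^+(s)\le\|\psi\|_\infty\{\delta+D(s)/q\},\qquad0\le s<1 .
\end{equation}
The function $D$ is continuous on $[0,1]$ and $D(0)=0$, so Gr\"onwall's inequality gives \eqref{eq:stable}.

If $\delta=0$, then $D(1)=0$, and hence $L_\psi f\in\M$. For general $f\in\M$ and $\psi\in\C$, apply this to $(1-1/n)f+1/n$ and $\min(\psi,n)$. The resulting levellings converge to $L_\psi f$ in $L^1$ by Lemma~\ref{lem:floor}(c), and (A1) gives (iii). \qed

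\paragraph{Proof of Remark \ref{rem:tail}.}
For sufficiency, use \eqref{eq:suff} with $\psi(x)$ equal to $x$ times a ramp. For necessity, let $\psi(x)/x$ be nondecreasing. Then $v_s(y)=y\,r(y)$, with $r$ bounded, nonnegative and nondecreasing. Tail-area validity of a fit $g$ of $p=p_s$ gives $\pb(g)\ge b_s$ and $\int_{R_c}(p-\tilde g)\ge0$ for all $c$. By Lemma~\ref{lem:path},
\[
D^+(s)\le-\int r(p)\,p\log\frac p{\tilde g}\le-\int r(\tilde g)\,p\log\frac p{\tilde g}\le-\int r(\tilde g)(p-\tilde g)\le0 .
\]
So $p_s\in\M$ for $s<1$. Lemma~\ref{lem:floor}(c) and (A1) extend this to $s=1$ and to all $f\in\M$. \qed

\paragraph{Proof of Corollary \ref{cor:gren}.}
Let $t>1$ satisfy $P_0(f=t)=0<P_0(f>t)$. For $\eta>0$, define $\psi_\eta\in\C$ by
\[
x-\psi_\eta(x)=\min\{(x-t+1)_+,\,1+\eta\}.
\]
The floor $b_\eta$ of $L_{\psi_\eta}f$ is less than $1$, and it tends to $1$ as $\eta\downarrow0$ by Lemma~\ref{lem:floor}(b). The function $(L_{\psi_\eta}f-b_\eta)/(1+\eta-b_\eta)$ takes values in $[0,1]$ and tends to $1\{f>t\}$ almost everywhere. After normalization it belongs to $\M$, so $1\{f>t\}/P_0(f>t)\in\M$. Every density $\chi(f)$ in the statement is an $L^1$ limit of convex combinations of such functions and the constant $1$. \qed

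\section*{Appendix B: Proof of Theorem \ref{thm:rate}}

The set $\{z:\gamma_f(z)\in J\}$ is open and nonempty. The function $f$ is not constant on any of its components. Otherwise that component would be closed, hence equal to $\mathbb R$, and then $\gamma_f=1\notin J$. So $f'\ne0$ at some point of this set. It follows that there is an interval $[t_0,t_1]$ on which the law of $f$ under $P_0$ dominates a positive multiple of Lebesgue measure, and on which $\pb(f)/t\in J$. In particular $t_0>\pb(f)$.

Let $\C_\epsilon$ consist of the $\psi\in\C$ that vanish on $[0,t_0]$, are constant on $[t_1,\infty)$, and are at most $\epsilon$. We claim that, for small $\epsilon$,
\begin{equation}\label{eq:local}
L_\psi f\in\M\qquad\text{for all }\psi\in\C_\epsilon .
\end{equation}

By Lemma~\ref{lem:floor}(b), the floor $b$ of $p=L_\psi f$ tends to $\pb(f)$ as $\epsilon\to0$, uniformly over $\C_\epsilon$. Also $-\epsilon\le p-f\le b-\pb(f)$. For small $\epsilon$, we therefore have $b<t_0$ and $b/t\in J$ for all $t\in[t_0,t_1]$, and $p$ has a fit $g$ that is valid on $J$.

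These fits satisfy $\pb(g)\ge q$ for some fixed $q\in(0,\pb(f)]$, once $\epsilon$ is small enough. Otherwise $\pb(g)\to0$ along a sequence with $\epsilon\to0$. Along it, $\KL(p,g)\le\KL(p,f)\to0$, so $g\to f$ in $L^1$ by Pinsker's inequality, and $\gamma_g\to0$ in probability. For fixed $c\in J$, the left side of \eqref{eq:valid} would tend to $\pb(f)$ and the right side to zero, a contradiction.

Now fix $\psi\in\C_\epsilon$ and consider the path of Appendix~A. Each $s\psi$ belongs to $\C_\epsilon$, and the measure $dv_s$ is supported on $u_s([t_0,t_1])\subset[t_0,t_1]$. So \eqref{eq:layer} uses only thresholds in $J$. Thus \eqref{eq:gronwall} holds with $\delta=0$ and the present $q$, and \eqref{eq:local} follows.

For (a), take a nonzero $\psi\in\C_\epsilon$. Then $\pb(f)<b<t_0$. The continuous density $L_\psi f$ equals $b$ on the nonempty open set $\{f<b\}$, and it is at least $t_0$ on $\{f\ge t_0\}$.

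For (b), divide $(t_0,t_1)$ into $m$ open intervals $I_j$ of equal length. Keep those with $P_0(f\in I_j)\le2/m$; there are $m'\ge m/2$ of them. For each retained $I_j$, let $e_j$ consist of a positive tent on the left half of $I_j$ and a negative tent on the right half. Choose the heights so that $\int e_j(f)=0$ and the steeper tent has slopes $\pm1$. Then $\int e_j(f)^2$ lies between two positive multiples of $m^{-3}$. For $\omega\in\{0,1\}^{m'}$, put
\[
\psi_\omega(x)=\epsilon'\Big[\min\{(x-t_0)_+,\,t_1-t_0\}+\sum_j\omega_je_j(x)\Big].
\]
For a small $\epsilon'>0$ that does not depend on $m$, all $\psi_\omega$ lie in $\C_\epsilon$. Hence $g_\omega=L_{\psi_\omega}f\in\M$. Because $\int e_j(f)=0$ and the floors are below $t_0$, all $g_\omega$ have the same floor $b$, and
\[
g_\omega=g_0-\epsilon'\sum_j\omega_je_j(f).
\]

On $\{f\in I_j\}$, the values of $g_\omega$ lie in $[t_0,t_1]$, where $\sqrt x$ and $b/x$ are bi-Lipschitz. Changing $\omega_j$ therefore changes $\sqrt{g_\omega}$ and $\gamma_{g_\omega}$ on this set only, by a squared $L^2$ distance of order $m^{-3}$. The Kullback--Leibler divergence between the two corresponding laws of the sample is at most $N\epsilon'^2\int e_j(f)^2/t_0$. With $m=\lceil N^{1/3}\rceil$, this is bounded by a constant $A$.

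By Assouad's lemma \citep[Theorem~2.12]{tsybakov2009}, every estimator of $\omega$ then has worst-case expected Hamming loss at least $m'e^{-A}/4$. Given an estimator of $\sqrt g$ or $\gamma_g$, estimate $\omega_j$ by the nearer of the two candidates on $\{f\in I_j\}$. Each error costs a positive multiple of $m^{-3}$. Both minimax risks are thus at least a positive multiple of $m^{-2}$. \qed

\section*{Appendix C: Proof of Theorem \ref{thm:z}}

We work on the scale of $t$ and put $a_0=1$. For both tests and for $0\le\theta<\theta'$, the ratio $a_{\theta'}/a_\theta$ increases strictly to infinity. Let $g=\pi+(1-\pi)a_H$ be a fit of $p=\pi_0+(1-\pi_0)a_\theta$.

First, $\pi<1$. Otherwise \eqref{eq:foc} would give $\int pa_H\le1$, whereas $p$ and $a_H$ are strictly increasing densities and so $\int pa_H>1$.

If $\pi<\pi_0$, the FDR reported for the list of all genes is $\pi\int p/g\le\pi<\pi_0$, and (a) holds. Suppose that $\pi\ge\pi_0$. If $H$ has mass above $\theta$, then $p/g\to0$ as $t\to\infty$. The ratio of the reported to the actual FDR on $R=\{t\ge t_0\}$ is $\pi\int_R(p/g)\big/\{\pi_0P_0(R)\}$. This tends to zero as $t_0\to\infty$, and (b) holds.

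It remains to exclude the case in which $\pi_0\le\pi<1$ and $H$ is concentrated on $(0,\theta]$. By \eqref{eq:foc}, both $\int p/g$ and $\int pa_H/g$ are at most one. Their average with weights $\pi$ and $1-\pi$ is one, so $\int p/g=1$. Since $H$ is not the point mass at $\theta$, the function
\[
\frac{p-g}{a_\theta}=1-\pi_0-\frac{\pi-\pi_0}{a_\theta}-(1-\pi)\int\frac{a_{\theta'}}{a_\theta}\,dH(\theta')
\]
is strictly increasing. As $\int(p-g)=0$, the difference $p-g$ is negative below some point $t_*$ and positive above it. Since $g$ is strictly increasing,
\[
0<\int(p-g)\left\{1-\frac{g(t_*)}g\right\}=-g(t_*)\left(\int\frac pg-1\right)=0,
\]
a contradiction.

A class that is valid for $z$-tests therefore contains all point masses. If it is also convex and weakly closed, it contains all distributions. Conversely, for the class of all distributions the only fit is the truth. Normal location mixtures are identifiable, so $\pi=\pi_0$ and the reported FDR is exact. \qed

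\section*{Appendix D: Proof of Theorem \ref{thm:t}}

\paragraph{Step 1: the true density.}
Let $T$ be the $t$-statistic and $Y=T^2/(T^2+\nu)$. Under the null, $Y$ has the $\mathrm{Beta}(1/2,\nu/2)$ distribution. Denote its distribution function by $I$, so that $\Phi(z)=I(Y)$. Under noncentrality $\theta$, the law of $Y$ is a mixture of $\mathrm{Beta}(1/2+j,\nu/2)$ laws with $j\sim\mathrm{Poisson}(\theta^2/2)$. The true density is therefore $p=W(Y)$, where
\[
W(y)=\pi_0+(1-\pi_0)\sum_{j\ge0}\frac{(\frac{\nu+1}2)_j}{(\frac12)_j}\,y^j\int e^{-\theta^2/2}\frac{(\theta^2/2)^j}{j!}\,dH(\theta)
\]
and $(x)_j$ is the rising factorial. As $H$ has bounded support, $W$ is entire, and all its Taylor coefficients are positive.

So $p$ increases from $p_-=W(0)$ to $p_+=W(1)$. The Poisson representation of the noncentral $\chi^2_1$ law gives $p_+=\pi_0+(1-\pi_0)\kappa$. Since $W$ is strictly convex and $Y$ has null mean $1/(\nu+1)\le1/2$,
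\begin{equation}\label{eq:ends}
1=\int p<\frac{\nu p_-+p_+}{\nu+1}\le\frac{p_-+p_+}2 .
\end{equation}

Write $p(z)=\Lambda(\Phi(z))$, where $\Lambda=W\circ I^{-1}$ is real-analytic on $(0,1)$. Near $0$, $I(y)$ is $y^{1/2}$ times a nonvanishing analytic function, so $\Lambda$ extends analytically to a neighborhood of $0$. Near $1$, $1-I(y)$ is $(1-y)^{\nu/2}$ times a nonvanishing analytic function. Hence, for $u$ near $1$,
\begin{equation}\label{eq:branch}
\Lambda(u)=\Psi\big((1-u)^{2/\nu}\big),\qquad\text{with $\Psi$ analytic at $0$ and }\Psi'(0)\ne0 .
\end{equation}

\paragraph{Step 2: the limits of the estimator.}
Let $\Theta$ be the compact space of parameters $(\pi,\mu,\lambda,G)$ with $\pi\in[0,1]$, $\mu\in[\mu_0,\infty]$, $\lambda\in[0,\infty]$, and $G$ a distribution on $[\ell,\infty]$ with the weak topology. Set the skew-normal kernel to zero when $\mu$ or $\sigma$ is infinite. The Lebesgue density of the mixture is then uniformly bounded, and it is jointly continuous in the parameter and $z$ wherever $z\ne\mu$. Its expected logarithm is finite at $\pi=1$, because $p$ is bounded.

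These are the hypotheses of Wald's consistency theorem \citep[Theorem~5.14]{vandervaart1998}. It shows that the estimator converges in probability to the compact set $\Theta_0$ of maximizers of the expected log-likelihood. A maximizer has total mass one, since otherwise normalizing it would increase the expected log-likelihood. So each point of $\Theta_0$ gives a fit $g$.

We claim that every point of $\Theta_0$ satisfies
\begin{equation}\label{eq:claim}
\pi<1,\qquad\mu<\infty,\qquad\inf_{z>\mu}\pi/g(z)=0 .
\end{equation}
This is clear if $\pi=0$. Suppose that it fails at a point with $\pi>0$. If $\pi=1$, we may reset $\mu$ to $\mu_0$ without changing $g$. In all cases, $\mu$ is then finite, $g$ is bounded on $(\mu,\infty)$, and $p/g$ is bounded on $\mathbb R$.

\paragraph{Step 3: the gradient condition.}
Let $X$ have the standard skew-normal law with shape $\lambda$, and put
\[
d(\sigma)=\mathbb E\{(p/g)(\mu+\sigma X)\},\qquad\sigma>0 .
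\]
For fixed $(\mu,\lambda)$ the model is convex, so \eqref{eq:foc} gives $d\le1$ on $[\ell,\infty)$ and $\int p/g\le1$. If $\pi<1$, the identity $\pi\int p/g+(1-\pi)\int d(\sigma)\,dG(\sigma)=1$ shows that $d=1$ on the support of $G$. Moreover, in that case $G([1,\infty))=0$. Indeed, a component with $\sigma\ge1$ has likelihood ratio at least $\sigma^{-1}e^{\mu z-\mu^2/2}$ for $z>\mu$, and $g$ is bounded there.

Suppose that $\pi=1$ or that $G$ has finite support. Then $g(z)\to\pi$ as $z\to\pm\infty$. Since $\Pr(X>0)\ge1/2$, \eqref{eq:ends} gives
\[
\lim_{\sigma\to\infty}d(\sigma)=\frac{p_+\Pr(X>0)+p_-\Pr(X<0)}\pi>1,
\]
a contradiction.

So the support of $G$ is an infinite subset of $[\ell,1]$. The function $d$ is real-analytic on $(0,\infty)$, because $p/g$ is bounded and the skew-normal kernel has a locally uniform Gaussian bound for complex $\sigma$ with $|\arg\sigma|<\pi/4$. Hence $d(\sigma)=1$ for all $\sigma>0$.

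Let $g_*$ be the entire function that agrees with $g$ on $(\mu,\infty)$. It equals $g$ if $\lambda<\infty$. If $\lambda=\infty$, it is obtained by replacing the factor $\Phi$ in \eqref{eq:snsm} by $1$, and in that case $X>0$. In both cases $g_*\ge\pi$ on $\mathbb R$. The function $h=p/g_*-1$ is thus bounded and real-analytic, and $\mathbb E\,h(\mu+\sigma X)=0$ for all $\sigma>0$.

Expanding as $\sigma\to0$ gives $h^{(n)}(\mu)\,\mathbb EX^n=0$ for all $n\ge0$. So all derivatives of $h$ of even order vanish at $\mu$, and $h$ is odd about $\mu$. That is,
\begin{equation}\label{eq:odd}
p(\mu-x)=g_*(\mu-x)\left\{2-\frac{p(\mu+x)}{g_*(\mu+x)}\right\},\qquad x\in\mathbb R .
\end{equation}

\paragraph{Step 4: the identity \eqref{eq:odd} is impossible.}
We use the standard expansion $1-\Phi(y)=y^{-1}\phi(y)\{1+o(1)\}$, which holds uniformly as $|y|\to\infty$ with $\operatorname{Re}y\ge0$. For large $|y|$ in the right half-plane,
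\[
\Xi(y)=-\log\{1-\Phi(y)\}=y^2/2+\log y+O(1)
\]
is therefore holomorphic. Let $S=\{x:|x|>x_0,\ |\arg x|<\pi/4\}$ with $x_0$ large. On $S$, the real part of $\Xi(\mu+x)$ is uniformly large. By \eqref{eq:branch}, $p(\mu+x)=\Psi(e^{-2\Xi(\mu+x)/\nu})$ extends holomorphically to $S$. So the right side of \eqref{eq:odd} extends to a meromorphic function $M$ on $S$, and
\[
M(x)=\Lambda\big(e^{-\Xi(x-\mu)}\big)\qquad\text{for large real }x .
\]

Let $\Omega=\{\zeta:\operatorname{Re}\zeta>-1,\ |\zeta|>\zeta_0\}$ with $\zeta_0$ large, and let $\zeta\in\Omega$. On the circle $|y-\sqrt{2\zeta}|=\mu/2$, the quantity $|y^2/2-\zeta|$ is of order $|\zeta|^{1/2}$, while $|\Xi(y)-y^2/2|=O(\log|\zeta|)$. By Rouch\'e's theorem, $\Xi(y)=\zeta$ has exactly one solution $y(\zeta)$ inside the circle. It is holomorphic in $\zeta$ and real for real $\zeta$.

The point $\sqrt{2\zeta}$ is within $o(1)$ of the sector $|\arg x|\le\pi/4$. Translation by $\mu$ moves this sector to distance $\mu/\sqrt2>\mu/2$ from its own complement. Hence $\mu+y(\zeta)\in S$.

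The function $M(\mu+y(\zeta))$ is thus meromorphic on $\Omega$, and it equals $\Lambda(e^{-\zeta})$ for large real $\zeta$. Since $\Lambda$ is analytic at $0$, the equality extends to a right half-plane. Fix an integer $n$ with $2\boldsymbol{\pi}n>\zeta_0$, where $\boldsymbol{\pi}$ denotes the circle constant. The function $\xi\mapsto M(\mu+y(\xi+2\boldsymbol{\pi}in))$ is meromorphic near $[0,\infty)$. It equals $\Lambda(e^{-\xi})$ for large $\xi$, and hence for all $\xi>0$. But \eqref{eq:branch} gives
\[
\Lambda(e^{-\xi})-p_+\sim\Psi'(0)\,\xi^{2/\nu}\qquad\text{as }\xi\downarrow0 .
\]
Since $0<2/\nu<1$, no function that is meromorphic at $0$ behaves in this way. This contradiction proves \eqref{eq:claim}.

\paragraph{Step 5: the selected list.}
Fix $c\in(0,1)$. By \eqref{eq:claim} and joint continuity, each point of $\Theta_0$ has a neighborhood, and an associated open interval of scores, on which $\pi/g(z)<c$. Finitely many of these neighborhoods cover $\Theta_0$. With probability tending to one, the estimator lies in one of them and each associated interval contains at least $\epsilon N$ scores, for some $\epsilon>0$.

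The reported FDR is at most $c$ by \eqref{eq:fdrhat}. Given all the scores, gene $i$ is null with probability $\pi_0/p(z_i)\ge\pi_0/p_+$. The actual FDR is therefore at least $\pi_0/p_+$ times the probability that the list is nonempty. \qed

\section*{Appendix E: Proof of Theorem \ref{thm:repair}}

The set $\C\times[0,1]$ of pairs $(\psi,b)$ is compact under locally uniform convergence. The constraint $\int g=1$ is closed by dominated convergence. The constraint $P_0\{\hat f-\psi(\hat f)\le b\}\ge\beta$ is closed by Fatou's lemma. The likelihood is continuous and $g=1$ is feasible. So a maximizer exists, and it is positive at all the data points.

If $\hat b=0$, then $N(B)=0$ and \eqref{eq:storey} is trivial. It is also trivial if $P_0(R)=0$. Otherwise let $\hat b<t'<t$, and let $\psi$ be the ramp that rises from $0$ at $t'$ to $1$ at $t$. For small $h>0$, let $g_h=L_{h\psi}\hat g$, with floor $b_h\in(\hat b,t')$.

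The maps $x\mapsto x-\psi_1(x)$ with $\psi_1\in\C$ are closed under composition, so $g_h$ is a levelling of $\hat f$. It equals $b_h$ on $B$, so it is feasible. Moreover,
\[
g_h=\hat g-h\psi(\hat g)+(b_h-\hat g)_+,
\qquad
h\int\psi(\hat g)\le(b_h-\hat b)\,P_0(\hat g<b_h).
\]
The optimality of $\hat g$ and the inequality $\log x\ge1-1/x$ give
\[
0\ge\sum_i\log\frac{g_h(z_i)}{\hat g(z_i)}\ge N(B)\,\frac{b_h-\hat b}{b_h}-h\sum_i\frac{\psi(\hat g(z_i))}{g_h(z_i)} .
\]
As $h\downarrow0$, we have $b_h\downarrow\hat b$ and $P_0(\hat g<b_h)\downarrow P_0(B)$. Combining the last two displays yields
\[
\frac{N(B)}{P_0(B)}\int\psi(\hat g)\le\sum_i\psi(\hat g(z_i))\,\hat\gamma_i .
\]
Letting $t'\uparrow t$ proves \eqref{eq:storey}.

Let $n_0\le N$ be the number of null genes. By the inequality of \citet{massart1990},
\[
\sup_x|V((-\infty,x])-n_0\Phi(x)|\le\sqrt{n_0\log(2/\eta)/2}
\]
with probability at least $1-\eta$. On this event, $|V(A)-n_0P_0(A)|\le\Delta=k\sqrt{2N\log(2/\eta)}$ for every $k$ and every union $A$ of at most $k$ intervals. In particular $n_0P_0(B)\le N(B)+\Delta$. Since $B$ and $R$ are disjoint and $P_0(B)\ge\beta$,
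\[
V(R)\le n_0P_0(R)+\Delta\le\frac{N(B)}{P_0(B)}P_0(R)+\Delta\,\frac{P_0(R)+P_0(B)}{P_0(B)}
\le\sum_{i:\,z_i\in R}\hat\gamma_i+\frac\Delta\beta .
\]
Dividing by $N(R)$ completes the proof. \qed

\end{document}
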